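# Partial orientation of causal networks with a bounded number of PCDs

Claude

*Autonomous unpublished manuscript*

## Abstract

To orient the edges at a target, the PCD-by-PCD algorithm may have to explore an entire causal network. Its authors suggest stopping it after a constant number of nodes. We determine what such a budget loses and what can be achieved within it. Beyond radius two, the orientation at the target changes at most once, however far the search goes. With a budget independent of the size and depth of the network, one can list three candidates that include the global answer, for all but an arbitrarily small fraction of targets. Two candidates do not suffice. We also give an algorithm that returns a single set of parents and includes a false one for only a small fraction of targets. It is asymptotically optimal on every network: it finds nearly all the arrows that any accurate rule of bounded radius can find. These include arrows that are absent from the essential graph.

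**Keywords:** Causal network, Essential graph, Local structural learning, Partial orientation.

## 1. Introduction

A predictor that has to survive interventions should rely on the causes of its target. A wet pavement indicates rain only until somebody turns on a hose. It is therefore not enough to find the neighbors of a target in a causal network. The edges to them must also be oriented, and their orientation may depend on a v-structure arbitrarily far away.

Yin et al. (2008) proposed the PCD-by-PCD algorithm for this problem. It finds the parents, children and some descendants (PCD) of one node after another, moving outward from the target. They showed that it can orient more than searches over fixed neighborhoods, such as that of Ramsey (2006). Because its cost is unbounded, they suggested also stopping when the number of explored nodes exceeds a constant.

Later work improved the search and its stop rule (Wang et al., 2014; Gao and Ji, 2015; Gupta et al., 2023), described the equivalence class seen within a given radius (Loranchet and Assaad, 2025), and allowed latent and selection variables (Li et al., 2026). These methods report only orientations that they can certify. As far as we know, the question raised by the constant cut-off has not been studied: *how much of the orientation can be learned from a bounded number of PCDs?*

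We answer it for networks with bounded PCDs, with no assumption on their depth and no prior distribution on them.

1. The distant part of the network affects the target through a single event, which selects one branch around the target as the side of its causes (Theorems 1 and 2).
2. A budget of order $1/\varepsilon$ reduces the global answer to three candidates for all but a fraction $\varepsilon$ of the targets (Theorem 3). The number three is optimal.
3. Orienting an edge from its much larger side to its smaller side is rarely wrong (Theorem 4). On no network can an accurate rule of bounded radius orient substantially more (Theorem 5).

Several ingredients come from earlier work. Theorem 1(b) rests on the idea behind the stop rule of Wang et al. (2014), that an undirected component enclosed by arrows is final. He et al. (2015) studied the orientations forced by the root of a chain component. Greenewald et al. (2019) and Choo et al. (2022) used the sizes of branches to choose interventions, whereas we make no interventions. Lemma 4(b) adapts the counting argument of Burton and Keane (1989). Cutting a graph into bounded pieces is a standard device for local algorithms (Hassidim et al., 2009).

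Section 2 gives the notation. Section 3 presents the theorems, two algorithms, examples and costs. Section 4 discusses the scope of the results. Appendix A contains graphical lemmas, and Appendix B proves the theorems.

## 2. Preliminaries

### 2.1 Visits and local essential graphs

Let $G$ be a directed acyclic graph (DAG) on a set $U$ of $n$ observed variables. We suppose throughout that the distribution is Markov and faithful to $G$ and that independence tests are correct. Let $K\ge2$ bound the size of every PCD, and hence every degree. Write $N_r(X)$ for the set of nodes within distance $r$ of $X$ in the skeleton. Then $|N_2(X)|\le K^2+1$, and $|N_r(X)|\le K^r$ for $r\ge3$.

A *visit* to $X$ finds its neighbors and the v-structures with middle node $X$. It needs only the PCDs of $X$ and of the members of $PCD(X)$, together with their separators.

For $V\subseteq U$, let $E(V)$ be the essential graph of the induced DAG $G[V]$. After visiting $V$ we obtain $E(V)$ by the rules of Meek (1995). This is the graph held by PCD-by-PCD when those rules are applied after every step. Let $O_T(V)$ be the set of arrows of $E(V)$ into or out of the target $T$. The global answer is $O_T(U)$.

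### 2.2 Clusters and branches

We use *collider* to mean the middle node of a v-structure. A node is *free* if neither it nor any of its ancestors is a collider. By Lemma 3, this holds exactly when it has no parent in the essential graph.

Let $F$ be the set of nodes $X$ that are free in $G[N_3(X)]$. Membership in $F$ is decided by visiting $N_3(X)$. The connected components of $G[F]$ are called *clusters*. A cluster $Q$ contains no collider. So it is chordal, and $G[Q]$ has a unique source, called its *root* (Lemma 1).

For $T\in Q$, delete $T$ and its neighbors from $Q$. The remaining components are the *branches* of $T$, and there are at most $K^2$ of them. For a branch $B$, let $P(B)$ be the set of neighbors of $T$ in $Q$ that are adjacent to $B$. Define the candidate answer
$$O_T[B]=O_T(N_2(T))\ \cup\ \{X\to T: X\in P(B)\}\ \cup\ \{T\to Y: Y\in J(B)\},$$
where $J(B)$ consists of the neighbors of $T$ in $Q\setminus P(B)$ that are not adjacent to all of $P(B)$.

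For a neighbor $Y\in Q$ of $T$, let $R_Q(Y,T)$ be what remains of $Q$ after deleting $Y$ and all branches of $T$ adjacent to $Y$. This is a connected set containing $T$. If $Q$ is a tree, it is the side of the edge $Y-T$ that contains $T$. Branches and the sets $R$ are defined in the same way in any connected chordal graph.

## 3. Partial orientation with a bounded budget

### 3.1 What a longer search can change

One might expect the orientation at $T$ to improve gradually as the search grows. In fact only two outputs are possible once $N_3(T)$ has been visited.

**Theorem 1** *(a) If $V\supseteq N_2(T)$ and $T$ has no parent in $E(V)$, then $O_T(V)=O_T(N_2(T))$.*

*(b) If $V\supseteq N_3(T)$ and $T$ has a parent in $E(V)$, then $O_T(V)=O_T(U)$.*

*In particular, the sequence $O_T(N_r(T))$, $r=2,3,\ldots$, changes at most once.* ■

When the change comes late, its possible forms are known in advance.

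**Theorem 2** *Suppose that $T$ has a parent in $E(U)$ but none in $E(N_5(T))$. Then the root of the cluster of $T$ lies in a branch $B$ of $T$, and $O_T(U)=O_T[B]$.* ■

Neither theorem uses the bound $K$.

### 3.2 Two algorithms: Branch-by-Branch and Large-Side

The first algorithm gives each branch its own budget $M$. A branch is *large* if it has at least $M$ nodes. The set of nodes visited so far is denoted by $V$.

**Algorithm: Branch-by-Branch** (Target $T$; integer $M$)

1. Visit $N_5(T)$. If $T$ has a parent in $E(V)$, go to step 4.
2. In the cluster of $T$, take the nodes at distance two from $T$ and split them into connected components. There is one component for each branch $B$ (Lemma 4(a)), and it determines $P(B)$.
3. Search each branch breadth first until it is exhausted or $M$ of its nodes are reached. For each node $X$ reached, visit $N_4(X)$. This shows which neighbors of $X$ belong to $F$.
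4. If $T$ has a parent in $E(V)$, call $T$ *decided* and return $O_T(V)$ alone. Otherwise return the list consisting of $O_T(N_2(T))$ and of $O_T[B]$ for every large branch $B$.

**Theorem 3** *For every target, the list returned by Branch-by-Branch contains $O_T(U)$. The list has more than three entries for at most $(K^2+1)n/M$ targets.* ■

Prediction calls for one set of parents, and the second algorithm provides it. Its parameters are a positive integer $m$ and a number $\eta<1/2$ such that $1/\eta$ is a positive integer. Children of $T$ are obtained by running it at the neighbors of $T$.

**Algorithm: Large-Side** (Target $T$; $m$; $\eta$)

1. Run Branch-by-Branch with $M=m/\eta^2$.
2. If $T$ is decided, declare its parents in $E(V)$.
3. Otherwise let $Q$ be its cluster. Declare $Y\to T$ for every neighbor $Y\in Q$ such that
$$|R_Q(Y,T)|\le\min\{m,\ \eta|Q|\}.\tag{1}$$

Condition (1) needs no further visits. If no branch is large, all of $Q$ is known. Otherwise the right side equals $m$, and the truncated branch sizes decide the inequality.

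**Theorem 4** *(a) Large-Side declares a false parent for at most $\eta n$ targets.*

*(b) It declares all parents of $T$ in $E(U)$, unless $T$ has two branches with more than $(m-K)/K^2$ nodes each.* ■

By Lemma 4(b), all but $O(K^4n/m)$ of the exceptions in (b) have exactly two such branches. They lie on strips, with a large part of the cluster on either side. The next theorem shows that the omissions of Large-Side, there and elsewhere, are essentially unavoidable.

A *rule of radius $r$* declares some neighbors of each node $T$ to be its parents. It may use the node names, random numbers, and the skeleton and v-structures of $G[N_r(T)]$. It is *$\delta$-accurate* if, on every DAG on $U$ of maximum degree at most $K$, it declares at most $\delta n$ false arrows in expectation.

**Theorem 5** *Let $r\ge3$ and $m\ge K^r$, and take any $\delta$-accurate rule of radius $r$. On every network $G$, the expected number of arrows declared by this rule but not by Large-Side is at most*
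$$\left(2K\delta/\eta+2K^6\eta\right)n.$$ ■

Fix $K$ and take $\eta$ of order $\sqrt\delta$. Then Large-Side declares $O(\sqrt\delta\,n)$ false arrows and misses only $O(\sqrt\delta\,n)$ arrows of any $\delta$-accurate rule of radius $r$. The comparison holds separately on each network, even against a rule designed for that network.

### 3.3 Comparison between algorithms

**Example 1.** The radii in Theorem 1 cannot be reduced. Take $T\to Y\leftarrow Z$, and add a long directed path from a collider to $T$. The output changes at radius two, and again when the distant v-structure is reached.

For part (b), take $q\to p\leftarrow q'$ and $z\to c\to c'\to T$, with arrows from $p$ to $c$, $c'$ and $T$. At radius two we find $p\to T$, while $c'-T$ is undirected. At radius three the v-structure $z\to c\leftarrow p$ gives $c'\to T$.

**Example 2.** Three candidates are necessary. Take a path $x_1,\ldots,x_{n-2}$ and two more nodes $a,b$, and form three networks:

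- the path is directed forward, and $a,b$ are isolated;
- the path is directed forward, and $a\to x_1\leftarrow b$;
- the path is directed backward, and $a\to x_{n-2}\leftarrow b$.

For $r<i\le n-2-r$, the target $x_i$ sees the same skeleton and no v-structure within radius $r$ in all three, but its three global answers differ. A list of two candidates computed within radius $r$ therefore fails for at least $(n-2-2r)/3$ targets in one of the networks. This is a constant fraction whenever $r=o(n)$.

**Example 3.** A bounded search can orient more than a complete one. Take a complete binary tree with $n\ge m/\eta$ nodes, directed away from an arbitrary node. There is no v-structure, so PCD-by-PCD explores all $n$ nodes and orients nothing.

Large-Side orients every edge whose smaller side has at most $m$ nodes, which is all but $O(n/m)$ edges. It is wrong only when the source lies in that smaller side. This happens for at most $\log_2(m+1)$ edges, wherever the source is. No single edge is identifiable, but each equivalent DAG agrees with the output on almost all edges.

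### 3.4 Computational complexity of the algorithms

Step 1 of Branch-by-Branch makes at most $K^5$ visits, and step 3 makes at most $K^2\cdot M\cdot K^4$. Each visit needs at most $K+1$ PCDs, so $\#PCD=O(K^7M)$.

For fixed $K$, three candidates for all but $\varepsilon n$ targets thus cost $O(1/\varepsilon)$ PCDs per target, and Large-Side costs $O(m/\eta^2)$. These bounds hold for every target. They do not involve $n$, the depth of the network or the lengths of its undirected paths. We have not optimized the powers of $K$.

## 4. Discussion

A constant cut-off of PCD-by-PCD that covers $N_3(T)$ can miss only one event. For most targets that event has at most two possible forms. If a small fraction of false arrows is tolerated, a bounded search falls short of the essential graph only at targets with two sizable branches, and elsewhere it can go well beyond it.

The results have three limits. First, Theorem 4(a) bounds errors over all targets and does not certify a particular one; for that purpose one should use the list of Theorem 3. Second, Theorem 5 and Example 2 concern rules that use the structure within a ball. Tests between distant variables can carry further information, and the number of independence tests is a different measure of cost (Franquesa Monés et al., 2026). Third, we assume correct tests and no latent variables, and we have not studied finite samples.

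## Appendix A.

This appendix collects the graphical lemmas. A DAG without v-structures is called *perfect*. We use the following standard facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalent DAGs therefore have equivalent induced subgraphs, so an arrow of $E(V)$ is an arrow of $E(W)$ whenever $V\subseteq W$.
- An essential graph is a chain graph. All nodes of a chain component have the same parents in it, and the component induces a perfect DAG in each member of the class (Andersson et al., 1997).
- A perfect DAG has a chordal skeleton. A chordal graph has a perfect orientation with any prescribed node as a source (see Lauritzen, 1996, Chapter 2).

A free node stays free in every induced subgraph containing it. Likewise, a node of $F$ belongs to the set $F$ of every induced subgraph containing it.

**Lemma 1** *Let $H$ be a perfect DAG.*

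*(a) A chordless path whose first edge points forward is a directed path. If $H$ is connected, it has a unique source, which is an ancestor of all other nodes.*

*(b) Let $W$ consist of a set $C$ and its descendants. Every node outside $W$ that is adjacent to $W$ is a parent of a node of $C$.*

**Proof.** (a) The first backward edge would create a v-structure. Apply this to shortest paths from a source.

(b) Such a node $x$ is a parent of some $y\in W$. If $y\notin C$, then $y$ has a parent $y'\in W$. The nodes $x$ and $y'$ are adjacent, and $x\to y'$ because $x\notin W$. Repeat with $y'$ until $C$ is reached. ■

**Lemma 2** *Suppose that $G[A]$ is perfect and that all nodes of $A$ have the same set $P$ of parents outside $A$. Then replacing $G[A]$ by any perfect orientation gives a DAG equivalent to $G$. In particular, all edges within $A$ are undirected in $E(U)$.*

**Proof.** A new directed cycle would leave $A$ at some node $a$ and run outside $A$ to some $p\in P$. Together with $p\to a$, this gives a cycle in $G$. In both graphs, a v-structure with its middle node in $A$ has both ends in $P$. The parents of nodes outside $A$ are unchanged. So the v-structures agree. Either end of an edge within $A$ can be made a source of $A$, which gives the last claim. ■

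**Lemma 3** *(a) A node has no parent in $E(U)$ if and only if it is free. An edge between two free nodes is undirected in $E(U)$. An edge between a free node and a non-free node is an arrow into the latter.*

*(b) If $T$ is free, a neighbor of $T$ is free if and only if it is free in $G[N_2(T)]$.*

*(c) In each cluster, either all nodes are free or none is.*

**Proof.** (a) The set of free nodes satisfies Lemma 2 with $P=\emptyset$. Hence edges between free nodes are undirected, and free nodes have no parents in $E(U)$. A collider has parents in $E(U)$. This property passes along every arrow of $G$, since that arrow is either an arrow of $E(U)$ or joins two nodes with the same parents in $E(U)$. So every non-free node has a parent in $E(U)$. A free node and a non-free node thus lie in different chain components, which gives the last claim.

(b) Suppose that some neighbor of $T$ is free in $G[N_2(T)]$ but not in $G$, and let $Y$ be the first such neighbor in a topological order. Then $T\to Y$, because ancestors of $T$ are free. The parents of $Y$ lie in $N_2(T)$, so $Y$ is not a collider. It therefore has a non-free parent $X\ne T$, and $X$ is adjacent to $T$. By the choice of $Y$, the node $X$ is not free in $G[N_2(T)]$. Then neither is $Y$, a contradiction. The converse is immediate.

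(c) Let $X,Y\in F$ be adjacent, with $X$ free. Since $N_2(X)\subseteq N_3(Y)$, the node $Y$ is free in $G[N_2(X)]$. By (b) it is free. ■

**Lemma 4** *Let $Q$ be a connected chordal graph of maximum degree at most $K$.*

*(a) In each branch of $T$, the nodes at distance two from $T$ form a connected set.*

*(b) At most $(K^2+1)|Q|/M$ nodes have three or more branches of size at least $M$.*

*(c) In a perfect orientation of $Q$, at most $s$ nodes $T$ have a child $Y$ with $|R_Q(Y,T)|\le s$.*

**Proof.** Write $S_T$ for the set consisting of $T$ and its neighbors in $Q$.

(a) Otherwise take a shortest path in the branch between two different components of that set. Its ends are not adjacent, and its interior nodes have no neighbor in $S_T$. Join its ends by a shortest path with interior in $S_T$. This gives a chordless cycle of length at least four.

(b) Choose a maximal set of such nodes with pairwise distances at least three, and let $t$ be its size. It suffices to show $t\le|Q|/M$. Fix a node $v$. For each chosen node, select two branches of size at least $M$ that avoid $v$.

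Let $B$ and $B'$ be selected branches of distinct chosen nodes $T$ and $T'$. The connected sets $S_T$ and $S_{T'}$ are disjoint, so each lies in one branch of the other node.

- If $S_{T'}\subseteq B$, then $Q\setminus B$ is connected, contains $v$ and avoids $S_{T'}$. So both selected branches of $T'$ are proper subsets of $B$.
- The case $S_T\subseteq B'$ is symmetric.
- Otherwise the connected set $B\cup S_T$ lies in a branch of $T'$ other than $B'$, so $B\cap B'=\emptyset$.

The $2t$ selected sets thus form a forest under inclusion, in which every internal vertex has at least two children. At least $t$ of them are leaves. The leaves are disjoint, so $tM\le|Q|$.

(c) Every node outside $R_Q(Y,T)$ is the end of a chordless path beginning with $T,Y$. By Lemma 1(a), $T$ has at least $|Q|-s$ proper descendants. Take the last such $T$ in a topological order. None of its proper descendants is such a node, which leaves at most $s$. ■

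Call a node of $F$ an *entry* if it has a parent outside $F$.

**Lemma 5** *Let $Q$ be a cluster with root $\rho$. If $Q$ is free, it has no entry. Otherwise $\rho$ is an entry, and all entries of $Q$ lie in $N_5(\rho)$.*

**Proof.** Parents of free nodes are free, and so belong to $F$. Suppose that $Q$ is not free. Then $\rho$ has parents, and they lie outside $F$ because $\rho$ is the source of $G[Q]$.

Delete the parents of $\rho$ to obtain $G'$. In $G'$, the node $\rho$ is free and $Q$ lies within one cluster. So all of $Q$ is free in $G'$, by Lemma 3(c). Let $q\in Q$ have a parent $z\notin F$. Then $z$ is not free in $G[N_3(z)]$. If $N_3(z)$ contained no deleted node, neither $z$ nor $q$ would be free in $G'$. Hence $N_3(z)$ contains a parent of $\rho$, and $q\in N_5(\rho)$. ■

**Lemma 6** *For every integer $L\ge1$ there is a set $Z\subseteq F$ with $|Z|\le(K+1)n/L$ such that each component of $G[F\setminus Z]$ has at most $L$ nodes.*

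**Proof.** Start with $H=G[F]$, and let $D(v)$ consist of $v$ and its descendants in $H$. While some $|D(v)|$ exceeds $L$, take the last such $v$ in a topological order. Put $v$ and its parents in $H$ into $Z$, and delete $D(v)$ and these parents from $H$.

By Lemma 1(b), these parents separate $D(v)$ from the rest of $H$. Each component of $D(v)\setminus\{v\}$ lies in $D(u)$, where $u$ is its source, and so has at most $L$ nodes. The same holds for the components left at the end. Each step deletes more than $L$ nodes and adds at most $K+1$ to $Z$. ■

## Appendix B.

This appendix proves the theorems of Section 3.

**Proof of Theorem 1.** (a) Apply Lemma 3 to $G[V]$ and to $G[N_2(T)]$. In both graphs $T$ is free, so its arrows are those into its non-free neighbors. By Lemma 3(b), these neighbors are the same in both.

(b) Let $C$ be the chain component of $T$ in $E(V)$. A parent of $T$ in $E(V)$ is a parent of all of $C$, so $C\subseteq N_2(T)$. All neighbors of $C$ therefore lie in $V$. It follows that the nodes of $C$ have the same parents outside $C$ in $G$ itself. By Lemma 2, the edges within $C$ are undirected in $E(U)$. The other edges at $T$ are arrows of $E(V)$, and hence of $E(U)$.

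The last assertion follows because the sequence is increasing and takes at most two values. ■

**Proof of Theorem 2.** Write $N_r=N_r(T)$. The target is free in $G[N_5]$, so it belongs to a cluster $Q$. This cluster is not free, so its root $\rho$ is an entry. We use two observations.

(i) A node of $N_2$ that is free in $G[N_5]$ belongs to $F$.

(ii) If $x\in Q$ is within distance two of $T$ in $Q$, every parent of $x$ that lies in $N_2$ belongs to $Q$. Indeed, $x$ is free in $G[N_5]$ by Lemma 3(c) applied to that graph. So is its parent, and (i) applies.

By (ii), neither $T$ nor a neighbor of $T$ is an entry. Thus $\rho$ lies in a branch $B$. Put $P=P(B)$ and $D=Q\setminus(B\cup P)$. No node of $D$ is adjacent to $B$.

For $p\in P$, a shortest path from $\rho$ to $p$ within $B\cup\{p\}$ is directed, so $p$ has a parent in $B$. Since $p$ is not a collider, all edges between $P$ and $D$ point into $D$.

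Let $A$ be the set of nodes of $D$ adjacent to all of $P$. It contains $T$. Let $z\notin P$ be a parent of some $a\in A$. As $a$ is not a collider, $z$ is adjacent to all of $P$, and so $z\in N_2$. By (ii), $z\in Q$. Also $z\notin B$, and therefore $z\in A$.

Thus $A$ satisfies Lemma 2. The edges within $A$ are undirected in $E(U)$, and in some equivalent DAG the parent set of $T$ is exactly $P$. So the nonempty parent set $P^*$ of $T$ in $E(U)$ is contained in $P$.

For the reverse inclusion, let $C$ be the chain component of $T$ in $E(U)$. As before, $C\subseteq N_2$. Its edges are also undirected in $E(N_5)$, so its nodes are free in $G[N_5]$, and $C\subseteq Q$ by (i). Let $W$ consist of $C$ and its descendants in $G[Q]$. By Lemma 1(b), every node of $Q\setminus W$ adjacent to $W$ belongs to $P^*$.

Every node of $W$ has a parent in $Q$, so $\rho\notin W$. The connected set $B$ contains $\rho$ and avoids $P^*$. Hence $B$ neither meets $W$ nor is adjacent to it. Each $p\in P$ therefore lies outside $W$. It is adjacent to $T\in W$, so $p\in P^*$. This proves $P^*=P$.

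Finally, let $Y\notin P$ be a neighbor of $T$.

- If $Y\in A$, the edge is undirected, as shown above.
- If $Y\in Q\setminus A$, that is, $Y\in J(B)$, then $Y$ is not adjacent to all of $P^*$. So $Y\notin C$, and $T\to Y$ is an arrow of $E(U)$.
- If $Y\notin Q$, then $Y$ is not free in $G[N_5]$, by (i). So $T\to Y$ belongs to $O_T(N_5)$, which equals $O_T(N_2)$ by Theorem 1(a).

Together with $O_T(N_2)\subseteq O_T(U)$, this gives $O_T(U)=O_T[B]$. ■

**Proof of Theorem 3.** If $T$ is decided, apply Theorem 1(b). If $T$ is free in $G$, apply Theorem 1(a) with $V=U$. In the remaining case, Theorem 2 gives $O_T(U)=O_T[B]$, where $B$ contains the root $\rho$. We claim that $B$ is large.

Otherwise $B$ is exhausted, and $V\supseteq B\cup N_4(\rho)$. The root has a parent $z\notin F$, and $N_3(z)\subseteq V$, so $z$ is not free in $G[V]$. There is a directed path from $z$ through $B$ and $P(B)$ to $T$. Then $T$ is not free in $G[V]$, so it is decided, a contradiction.

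The bound on the length of the list follows by summing Lemma 4(b) over the clusters. ■

**Proof of Theorem 4.** (a) Decided targets receive only true parents. In a cluster $Q$, at most $\eta|Q|$ other targets receive a false one, by (1) and Lemma 4(c).

(b) Suppose that a parent $Y$ of $T$ in $E(U)$ is not declared. Then $T$ is not decided. By the preceding proof, $Y$ is adjacent to a large branch, so the right side of (1) is $m$. Hence $|R_Q(Y,T)|>m$. This set consists of at most $K$ nodes and at most $K^2$ other branches, one of which must have more than $(m-K)/K^2$ nodes. ■

The last proof needs a consequence of Theorem 2.

**Lemma 7** *Let $H$ be a connected chordal graph of maximum degree at most $K$, and let $v\in H$. There is a random perfect orientation of $H$ in which $T\to Y$ has probability at least $1/K$, for every adjacent pair with $v\in R_H(Y,T)$.*

**Proof.** Orient $H$ perfectly with source $v$. Add new nodes and arrows $a\to x_0\leftarrow b$ and $x_0\to x_1\to\cdots\to x_5\to v$. In the resulting DAG, $H\cup\{x_3,x_4,x_5\}$ is a cluster with root $x_3$, and Theorem 2 applies to every $T\in H$.

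The parent set of $T$ in the essential graph is therefore $\{x_5\}$ if $T=v$, and $\{v\}$ if $T$ is adjacent to $v$. Otherwise it is $P(B)$, where $B$ is the branch containing $v$. In each case it excludes every $Y$ with $v\in R_H(Y,T)$.

The chain component of $T$ consists of children of one node, so it has at most $K$ nodes. Using Lemma 2, orient each chain component from a uniformly chosen source, and restrict the result to $H$. When $T$ is chosen, its only parents are those just listed, and so $T\to Y$. ■

**Proof of Theorem 5.** Call an adjacent ordered pair $(Y,T)$ *missed* if Large-Side does not declare $Y\to T$ on $G$.

We use the following principle twice. Let $G'$ be a random DAG on $U$ of maximum degree at most $K$, independent of the random numbers of the rule. Consider a set of pairs $(Y,T)$. Suppose that, for each of them, the rule always has the same input at $T$ in $G'$ as in $G$, and that $T\to Y$ holds in $G'$ with probability at least $\pi$. Then on $G$ the rule declares at most $\delta n/\pi$ of these pairs in expectation. This follows by averaging its number of false arrows over $G'$.

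*Step 1.* Consider the missed pairs in which $T$ is decided or $Y$ lies outside the cluster of $T$.

If $T$ is decided, Theorem 1(b) shows that $Y$ is not a parent of $T$ in $E(U)$. The chain component of $T$ has a parent, and so has at most $K$ nodes. If $T$ is not decided and $Y\notin F$, then $T$ is free in $G[N_5(T)]$ and $Y$ is not, so $T\to Y$ is an arrow of $E(U)$.

Orient each chain component of $E(U)$ from a uniformly chosen source. The principle applies with $\pi=1/K$, so these pairs contribute at most $K\delta n$.

In all other missed pairs, $T$ is not decided, $Y$ lies in its cluster $Q$, and
$$|R_Q(Y,T)|>\min\{m,\eta|Q|\}.\tag{2}$$

*Step 2.* Take $Z$ from Lemma 6 with $L=m/\eta$, so that $|Z|\le(K+1)\eta n/m$. Call the components of $G[F\setminus Z]$ *pieces*. We set aside three kinds of undecided targets.

(a) Targets within distance $r$ of $Z$. There are at most $K^r|Z|\le(K+1)\eta n$.

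(b) Targets whose piece contains an entry. Their cluster $Q$ is not free and contains an undecided target, so $|Q|\ge M$ by the proof of Theorem 3. By Lemma 5, at most $K^5$ pieces of $Q$ contain entries. Together these have at most $K^5L\le K^5\eta|Q|$ nodes. So there are at most $K^5\eta n$ such targets.

(c) Targets $T$ in a piece $H$ such that, for some neighbor $Y\in H$, the set $R_H(Y,T)$ has at most $m$ nodes and contains a node $u$ adjacent to $Z$. Fix $u$, and apply Lemma 7 to its piece with $v=u$. Each corresponding $T$ has its $Y$ as a child with probability at least $1/K$. By Lemma 4(c), this holds for at most $m$ of them at once. So at most $Km$ targets correspond to $u$. There are at most $K|Z|$ choices of $u$, giving at most $K^2(K+1)\eta n$ targets.

Altogether at most $2K^5\eta n$ targets are set aside. They account for at most $2K^6\eta n$ pairs.

*Step 3.* Let $(Y,T)$ be a remaining missed pair, and let $H$ be the piece containing $T$ and $Y$. We claim that
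$$|R_H(Y,T)|>\eta|H|.\tag{3}$$
Since $\eta|H|\le m$, we may assume $|R_H(Y,T)|\le m$. Then no node of $R_H(Y,T)$ is adjacent to $Z$, because $T$ is not of kind (c).

Each branch of $T$ in $H$ lies within a branch of $T$ in $Q$, so $R_Q(Y,T)\cap H\subseteq R_H(Y,T)$. The set $R_Q(Y,T)$ is connected and contains $T$, and it could leave $H$ only through a node adjacent to $Z$. Hence $R_Q(Y,T)\subseteq R_H(Y,T)$, and (2) gives (3).

Now delete all edges at the nodes of $Z$, obtaining a DAG $G^\circ$ on $U$. In $G^\circ$, a piece without entries has no parents outside itself. In each such piece, choose $v$ uniformly and reorient the piece by Lemma 7. By Lemma 2, the resulting DAG $G'$ is equivalent to $G^\circ$.

Each remaining target is farther than $r$ from $Z$, so the rule has the same input there in $G$, $G^\circ$ and $G'$. By (3), the arrow $T\to Y$ has probability at least $\eta/K$ in $G'$. The principle bounds the contribution of the remaining pairs by $K\delta n/\eta$.

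The three contributions sum to at most $(2K\delta/\eta+2K^6\eta)n$. ■
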